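# Cognitive Radio Networks with Probabilistic Relaying and Channel Memory: Exact Throughput Limits under Two-State Markov and Worst-Case Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ashour, El-Sherif, ElBatt and Mohamed analyzed a secondary user (SU) that admits and relays the packets of a primary user (PU) with fixed probabilities. They found that full admission maximizes the stable throughput region, and that the PU gains exactly when the effective relay link is better than its direct link. We determine how far these results extend to links with memory, and how far their policy can then be improved. For a positively correlated on/off Markov direct link, with the other links memoryless, we derive the exact stable throughput region over all causal admission and service policies, up to its boundary. An optimal rule either admits everything or admits only while the PU's queue is *short*. It improves the SU throughput of the best probabilistic policy by a factor of at most $1/f_{sd}$, where $f_{sd}$ is the SU's success probability, and this factor is sharp. For mutually independent, jointly stationary and ergodic links, we find the exact region that the success probabilities guarantee. In both models we obtain closed-form cooperation criteria. They show that a relay link better than the direct link can reduce the PU's throughput.

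## I. Introduction

A cognitive SU may transmit only when the PU is silent. By taking over packets that the PU fails to deliver, it creates silent slots, but it must spend some of them on relaying. Whether this exchange pays is the basic question of protocol-level cooperation.

The stable throughput of such systems was studied in [2]–[4]. Probabilistic admission at the relay appears in [5]. Later work lets admission depend on the occupancy of a finite relay buffer [6], and optimizes the SU's performance under a PU delay constraint [7]. In the related cooperation model of [8], [9], optimal throughput needs no knowledge of the PU's backlog beyond whether it is zero. To our knowledge, these analyses all treat link outcomes as independent across slots. If a scheduler sees the channel state and may silence any node, the stability region depends only on the steady-state channel distribution [10]. If the state is unobserved, memory can enlarge the region [11].

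The closest work is that of Ashour et al. [1], whose network we adopt. Let $f_{pd}$, $f_{ps}$ and $f_{sd}>f_{pd}$ be the success probabilities of the PU–destination, PU–SU and SU–destination links. The SU admits an overheard packet with probability (w.p.) $p_a$ and serves its own queue w.p. $p_q$. According to [1, Lemmas 3 and 7], cooperation improves the PU's throughput and delay exactly when

$$(1-p_q)f_{sd}>f_{pd}.\tag{1}$$

According to [1, Theorem 4], full admission attains all supportable PU and SU arrival rates, namely

$$\lambda_s<f_{sd}-\frac{f_{sd}+f_{ps}(1-f_{pd})}{f_{pd}+f_{ps}(1-f_{pd})}\,\lambda_p .\tag{2}$$

The channels in [1] are described as stationary, but the derivations also use independence across slots.

In this paper, we remove that independence. A backlogged PU cannot be silenced, so it transmits throughout a fade and tends to fall silent when its link is good. The relay therefore competes with the direct link *as it is during idle slots*. This quality can be far above $f_{pd}$, and it depends on the admission rule. Our contributions are as follows. Items 1–3 and 5 concern a positively correlated on/off Markov direct link, with the other links memoryless.

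1. We derive the stable throughput region of probabilistic relaying and the criterion that replaces (1) (Theorem 3).
2. We derive the region over all causal policies and attain it with an explicit rule (Theorem 4).
3. We prove that probabilistic relaying loses a worst-case factor of exactly $1/f_{sd}$ in SU throughput. The factor is approached by a rule that uses only what the SU hears (Theorem 5).
4. For independent, jointly stationary and ergodic links, we show that the guaranteed region is
$$\lambda_s<f_{sd}(f_{pd}-\lambda_p)+(1-f_{pd})[f_{ps}f_{sd}-\lambda_p]^+ .$$
Advance knowledge of the PU's two links does not enlarge it. With full admission, the guaranteed form of (1) is $(1-p_q)f_{sd}f_{ps}>f_{pd}$ (Theorem 6).
5. We show that the throughput criterion and the light-traffic delay criterion differ (Theorem 7).

Section II gives the model. Section III treats throughput and Section IV treats delay. Section V evaluates the formulas, and Section VI concludes.

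## II. System Model

A PU and an SU send packets to a common destination in slotted time. Their arrivals are independent Bernoulli processes with rates $\lambda=\lambda_p\in(0,1)$ and $\lambda_s$. Sensing and acknowledgements are perfect. We write $\bar x=1-x$ and

$$f=f_{pd},\qquad h=f_{ps},\qquad g=f_{sd},\qquad f,h,g\in(0,1).$$

Let $F_t,H_t,G_t\in\{0,1\}$ indicate whether these three links are on in slot $t$. Their means are $f,h,g$, and they are independent of the arrivals. We use two channel models.

- **Stationary model.** The three link processes are mutually independent, and jointly stationary and ergodic.
- **Markov model.** In addition, $H$ and $G$ are i.i.d., and $F$ is an on/off Markov chain of Gilbert's type [12] with
$$\mathbf P[F_{t+1}=1\mid F_t=i]=\kappa i+\bar\kappa f,\qquad 0<\kappa<1 .$$

The parameter $\kappa$ is the correlation between consecutive slots. The memoryless channel is the limit $\kappa\to0$.

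### A. Queueing Model

The queues $Q_p$, $Q_{sp}$ and $Q_s$ hold the PU's packets, the relayed packets and the SU's own packets. They start empty and evolve as

$$Q_k^{t+1}=[Q_k^t-Y_k^t]^++X_k^t ,$$

where $Y_k^t$ is the offered service and $X_k^t$ is the arrival at the end of slot $t$. A slot is *idle* if $Q_p^t=0$, and *busy* otherwise. A queue is *stable* if its length is bounded in probability. The system is stable if all three queues are. We describe regions up to their boundaries.

### B. Cooperation Strategies

The protocol is that of [1].

1. In a busy slot the PU transmits. The packet is delivered if $F_t=1$.
2. If $F_t=0$ and $H_t=1$, the SU may admit the packet, which then moves from $Q_p$ to $Q_{sp}$.
3. In an idle slot the SU may transmit from one of its queues. It succeeds if $G_t=1$.

A *causal policy* makes the choices in steps 2 and 3 using private randomness, the entire past, and the current queue lengths and link states.

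*Randomized service* selects $Q_s$ w.p. $p_q$ and $Q_{sp}$ otherwise. *Probabilistic relaying* combines it with admission w.p. $p_a$. We put

$$u=p_ah,\qquad r=(1-p_q)g,\qquad \mu_u=f+u\bar f .$$

The *threshold-$K$ rule* admits an available packet exactly when $Q_p^t\le K$. It needs one header bit from the PU.

For given $\lambda$, let $\lambda_s^*$ be the supremum of the rates $\lambda_s$ that causal policies can stabilize. Let $\lambda_s^{\rm PR}$ be the same supremum for probabilistic relaying. An empty supremum is zero.

## III. Stable Throughput Region

We describe a policy by three long-run expected fractions of slots, taken along a common subsequence of time horizons:

- $I$, the fraction that are idle;
- $W$, the fraction that are idle and have $F_t=1$;
- $a$, the fraction in which a packet is admitted.

We use Loynes' theorem [13] in the following form. If a queue's arrival and service sequences are jointly stationary and ergodic, and the arrival rate is below the service rate, then the queue agrees with a finite stationary solution after an almost surely finite time.

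Call an admission rule *regular* if it meets three conditions. It ignores $G$, the SU's arrivals and the SU's queue selections. It stabilizes $Q_p$. Its idle and admission indicators eventually agree with a sequence that is stationary and ergodic jointly with $G$.

By Loynes' theorem, probabilistic admission is regular when $\lambda<\mu_u$. In the Markov model, threshold rules are regular when $\lambda<f$. Indeed, $Q_p$ is then dominated by the stable non-cooperative queue. Moreover, the chain $(Q_p^t,F_t)$ can reach $(0,1)$ from every state and has a self-loop there. It is therefore positive recurrent and aperiodic, and couples with its stationary version.

**Lemma 1.**

(i) If $Q_p$ is stable, then $a=\lambda-f+W$.

(ii) If the system is stable and $G_t$ is independent of $Q_p^t$ for every $t$, then

$$\lambda_s\le gI-a=f-\lambda+gI-W .\tag{3}$$

Under randomized service, we also have $a\le rI$ and $\lambda_s\le p_qgI$.

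(iii) A regular rule with randomized service is stable if $a<rI$ and $\lambda_s<p_qgI$. A queue that receives no packets imposes no condition. In particular, a suitable $p_q$ supports any $\lambda_s<gI-a$.

*Proof.* Since $Q_k^t\le t$, stability gives $\mathbf E Q_k^t/t\to0$. Hence the input and output rates of a stable queue agree. Direct deliveries have rate $f-W$, which proves (i). Successful SU opportunities have rate $gI$, and randomized service splits them into $rI$ and $p_qgI$. This proves (ii). For (iii), apply Loynes' theorem to $Q_{sp}$ and $Q_s$ with the stationary inputs. Changing finitely many inputs changes a queue length by a bounded amount. ∎

The independence in (ii) always holds for probabilistic relaying. It holds for every causal policy when $G$ is i.i.d.

### A. Probabilistic Relaying over a Markov Link

Subsections A–C use the Markov model. Put

$$c=\frac{\bar\kappa\bar f}{\kappa\bar\lambda}.$$

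The next lemma produces linear relations between $I$ and $W$. Its proof is the standard average-reward verification argument [14], with a potential constructed for this system.

**Lemma 2.** Suppose that a number $\gamma$ and bounded sequences $x_n,y_n,d_n$ satisfy, for all $n\ge0$,

$$y_n=y_{n+1}+c\,(y_{n+1}+d_{n+1}),\tag{4}$$

$$\bar f\bar\lambda\,x_n=\gamma+f\bar\lambda\,y_n+\bar f\lambda\,(d_{n+1}-x_{n+1}).\tag{5}$$

Consider a causal policy that stabilizes $Q_p$, and let $S=x_0I-(x_0+y_0)W$.

(i) If the policy is probabilistic relaying and $x_n=ud_n$ for $n\ge1$, then $S=\gamma$.

(ii) If $x_n=h[d_n]^+$ for $n\ge1$, then $S\le\gamma$. Equality holds if, at each backlog $n$, the policy always admits when $d_n>0$ and never admits when $d_n<0$.

*Proof.* Let $N_t$ be the length of $Q_p$ after the departure in slot $t$ and before the arrival. Define

$$\Delta_n=\frac{y_n+\gamma/\bar\lambda}{c},\qquad V(n,i)=\sum_{j=1}^n y_j+(1-i)\Delta_n .$$

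By (4), $V(n-1,0)-V(n,0)=d_n$. Write $Q=Q_p^t$ and $V_t=V(N_t,F_t)$, and set

$$R_t=(x_0\bar F_t-y_0F_t)\,\mathbf 1[Q=0],\qquad Z_t=(X_{sp}^t\,d_Q-x_Q)\,\mathbf 1[Q>0,\,F_t=0].$$

Condition on the history through the departures of slot $t-1$, with $(N_{t-1},F_{t-1})=(n,i)$. Then $Q=n+1$ w.p. $\lambda$ and $Q=n$ otherwise, independently of $F_t$. We compute the mean of $V_t+R_t-Z_t$ given $F_t$.

- If $F_t=1$, the mean is $V(n,1)-\bar\lambda y_n$. This includes the case $n=0$.
- If $F_t=0$, the variable equals $V(Q,0)+x_Q$ whatever the decision. By (5), its mean is
$$V(n,0)+\bar\lambda x_n+\lambda(x_{n+1}-d_{n+1})=V(n,0)+\frac{\gamma+f\bar\lambda y_n}{\bar f}.$$

Since $\gamma+\bar\lambda y_n=\bar f\bar\kappa\Delta_n/\kappa$, both expressions equal

$$V(n,i)+\gamma+\frac{\Delta_n}{\kappa}\,(\kappa i+\bar\kappa f-F_t).$$

The last term has conditional mean zero. Therefore

$$V_t+\sum_{j\le t}(R_j-Z_j-\gamma)\quad\text{is a martingale.}\tag{6}$$

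The function $V$ grows at most linearly, so $\mathbf EV_t/t\to0$. The time average of $\mathbf ER_t$ is $S$. Hence $S-\gamma$ is the time average of $\mathbf EZ_t$.

Given $Q=n\ge1$ and $F_t=0$, admission has probability at most $h$, and exactly $u$ under probabilistic relaying. Both claims follow. ∎

For $0\le u<1$, define

$$P_u(z)=(z-f)\big[\kappa\bar\lambda u\bar z+\bar\kappa\bar f(z+u\bar z)\big]-\kappa\lambda\bar f\bar u\,z\bar z .$$

This polynomial has degree at most two, and $P_u(f)<0<P_u(1)$. It therefore has a unique root $\theta_u\in(f,1)$, which is continuous in the parameters.

For $z\in(f,1)$, the value $P_u(z)$ strictly increases with $u$ and strictly decreases with $\lambda$. Thus $\theta_u$ strictly decreases with $u$ and strictly increases with $\lambda$. Also,

$$\theta_0=\frac{\bar\kappa f+\kappa\lambda}{\bar\kappa+\kappa\lambda},\qquad \lim_{u\to1}\theta_u=f .\tag{7}$$

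We now show that $\theta_u$ is the probability that the direct link is on in an idle slot.

**Theorem 3.** In the Markov model, probabilistic relaying with $\lambda<\mu_u$ has

$$I=I_u:=\frac{\mu_u-\lambda}{u+\bar u\theta_u},\qquad W=\theta_uI_u .$$

The system is stable if

$$\lambda-f<(r-\theta_u)I_u\quad\text{and}\quad\lambda_s<p_qgI_u,\tag{8}$$

and unstable if either inequality is strictly reversed.

For $p_a>0$ and $\lambda_s=0$, some PU rate above the non-cooperative limit $f$ is supported if and only if

$$(r-f)(u\bar r+\bar\kappa r)>\kappa f\,\bar u\,r\bar r .\tag{9}$$

If (9) is strictly reversed, the PU's maximum stable throughput is strictly below $f$.

*Proof.* Write $\theta=\theta_u$ and take $\gamma=0$. For $u>0$, put

$$\Lambda=1+c+\frac{c\theta}{u\bar\theta},\qquad x_n=\theta\Lambda^{-n},\qquad y_n=\bar\theta\Lambda^{-n},\qquad d_n=x_n/u .\tag{10}$$

Equation (4) is the definition of $\Lambda$. Equation (5) reads $\bar\lambda u\Lambda(\theta-f)=\lambda\bar f\bar u\theta$. Multiplying it by $\kappa\bar\theta$ gives $P_u(\theta)=0$.

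For $u=0$, take $x_0=\theta$, $y_0=\bar\theta$, $d_1=\bar\theta/c$, and all other terms zero. Then (4) is immediate and (5) follows from (7).

By Lemma 2(i), $W=\theta I$ whenever $Q_p$ is stable. Busy slots with $F_t=0$ have frequency $\bar f-(I-W)$, so $a=u(\bar f-I+W)$. Lemma 1(i) turns this into

$$uI+\bar uW=\mu_u-\lambda .\tag{11}$$

This gives $I=I_u$, and the claims about (8) follow from Lemma 1.

At $\lambda=f$, inequality (9) says $P_u(r)>0$. Since $P_u<0$ on $[0,f]$ for $u>0$, it is equivalent to $r>\theta_u$. If it holds, the first condition in (8) holds slightly above $f$, by continuity.

If (9) fails, then $r<\theta_u$ for every $\lambda>f$. The necessary condition $\lambda-f\le(r-\theta_u)I$ then fails. If (9) is strictly reversed, the first condition in (8) is also strictly reversed in a neighborhood of $\lambda=f$. ∎

As $\kappa\to0$, criterion (9) reduces to (1). As $\kappa\to1$, it becomes $1/r+1/u<1+1/f$. Thus, if $0<u\le f$, sufficiently slow fading makes cooperation harmful for any given $r<1$.

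### B. The Region over All Causal Policies

For $\lambda<f$, start from $(\xi_0,\eta_0)=(0,1)$ and define

$$\eta_{k+1}=(1+c)\eta_k+\frac ch\,\xi_k,\qquad \xi_{k+1}=\frac f{\bar f}\,\eta_{k+1}+\frac{\lambda\bar h}{\bar\lambda h}\,\xi_k-\frac{f-\lambda}{\bar f\bar\lambda}.\tag{12}$$

Put $\sigma_k=1/(\xi_k+\eta_k)$ and $g_k=\xi_k\sigma_k$. These numbers do not depend on $g$.

**Theorem 4.** In the Markov model, $\lambda_s^*=0$ if $\lambda\ge\mu_h$. For $\lambda<\mu_h$, there are three cases.

(a) If $g\ge\theta_h$, then full admission is optimal and
$$\lambda_s^*=[f-\lambda+(g-\theta_h)I_h]^+ .$$

(b) If $g<\theta_h$ and $\lambda\ge f$, then $\lambda_s^*=0$. For $\lambda>f$, no causal policy is stable even with $\lambda_s=0$.

(c) If $g<\theta_h$ and $\lambda<f$, then $0=g_0<g_1<\cdots$ and $g_k\to\theta_h$. Let $K$ satisfy $g_K\le g<g_{K+1}$. The threshold-$K$ rule with randomized service is optimal, and

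$$\lambda_s^*=(f-\lambda)\left[1-\frac{(g_{K+1}-g)\sigma_K+(g-g_K)\sigma_{K+1}}{g_{K+1}-g_K}\right].\tag{13}$$

*Proof.* Consider any stable causal policy. Since $a\le h(\bar f-I+W)$, the derivation of (11) gives

$$hI+\bar hW\le\mu_h-\lambda .$$

If $\lambda\ge\mu_h$, this rules out $I>0$, and hence $\lambda_s^*=0$.

Now let $\lambda<\mu_h$. The sequences (10) with $u=h$ have $d_n>0$, so Lemma 2(ii) gives $W\ge\theta_hI$. Consequently $I\le I_h$, and (3) yields

$$\lambda_s\le f-\lambda+(g-\theta_h)I .$$

This proves (b) and the upper bound in (a). Full admission attains the latter, by Theorem 3 and Lemma 1(iii).

For (c), write $v_k=(\xi_k,\eta_k)$. The recursion (12) is affine, and its linear part $M$ has positive entries. Moreover,

$$v_1-v_0=\Big(\frac{\lambda}{\bar\lambda}+\frac{fc}{\bar f},\;c\Big),\qquad v_{k+1}-v_k=M^k(v_1-v_0).$$

Both coordinates of $v_k$ therefore increase strictly, and $\sigma_k$ decreases strictly.

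By (10), $(\theta_h,\bar\theta_h)$ is a positive eigenvector of $M$ with eigenvalue $\Lambda>1$. The Perron–Frobenius theorem, applied to the increments, shows that $v_k/\Lambda^k$ tends to a positive multiple of this vector. Hence $g_k\to\theta_h$.

Fix $k\ge0$. Take $\gamma=\lambda-f$ and

$$(x_n,y_n,d_n)=\begin{cases}(\xi_{k-n},\ \eta_{k-n},\ \xi_{k-n}/h),&n\le k,\\ (0,\ 1,\ -1),&n>k.\end{cases}$$

For $n<k$, equations (4) and (5) are (12). For $n\ge k$, they read $1=1$ and $0=\lambda-f+f\bar\lambda-\bar f\lambda$, which are true. Also $x_n=h[d_n]^+$. By Lemma 2(ii), every stable causal policy satisfies

$$g_kI-W\le-(f-\lambda)\sigma_k,\qquad k=0,1,2,\ldots\tag{14}$$

Here $d_n$ is positive for $n<k$, zero for $n=k$, and negative for $n>k$. Thus, for every $j\ge0$, the threshold-$j$ rule attains equality in (14) at both $k=j$ and $k=j+1$. Subtracting the two equalities gives

$$(g_{j+1}-g_j)I=(f-\lambda)(\sigma_j-\sigma_{j+1})>0,$$

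so $g_{j+1}>g_j$.

Finally, write $g$ as a convex combination of $g_K$ and $g_{K+1}$, and combine the corresponding inequalities (14) with the same weights. Substitution in (3) gives (13) as an upper bound. The threshold-$K$ rule makes both inequalities tight, so it attains (13) by Lemma 1(iii). ∎

In particular, some causal policy supports a PU rate above $f$ if and only if (9) holds with $r=g$ and $u=h$. Note also that $g_1=\kappa\lambda+\bar\kappa f<f$, so $K\ge1$ in case (c) whenever $g>f$.

The direction of the threshold has a simple interpretation. Relieving a short queue can free the rest of the current fade for the SU. Relieving a long queue mostly frees slots after the direct link has recovered.

### C. How Far Probabilistic Relaying Can Be Improved

**Theorem 5.** In the Markov model,

$$\lambda_s^{\rm PR}\le\lambda_s^*\le\lambda_s^{\rm PR}/g .$$

The factor $1/g$ is sharp for every pair $f<g$. More precisely, for each $\varepsilon\in(0,1)$ there are $h$, $\kappa$ and $\lambda<f$ such that

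$$\lambda_s^{\rm PR}\le(g+\varepsilon)(f-\lambda),$$

while a causal policy that uses only sensing, decoding and acknowledgements supports $\lambda_s=(1-\varepsilon)(f-\lambda)$.

*Proof.* The two suprema can differ only in case (c) of Theorem 4. There $\lambda_s^*\le f-\lambda$. The choice $p_a=0$ has $I\ge W=f-\lambda$, so $\lambda_s^{\rm PR}\ge g(f-\lambda)$. This proves the inequalities.

For sharpness, suppose $\lambda<f$ and $\theta_h>g$, and fix an integer $m\ge1$. The SU uses full admission, with one exception. After $m$ consecutive busy slots in which neither receiver decodes, it *suspends* admission up to and including the next idle slot. It then restarts its count.

This rule is regular, by the argument for threshold rules with the count and the suspension flag added to the state. We work in steady state. Let $\nu$ be the probability that a suspension is triggered at the end of a given slot. We make three estimates.

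- *Idle slots.* After an idle slot, an arrival followed by $m$ slots with $F_t=H_t=0$ triggers a suspension. This has probability at least $q=\lambda(\bar\kappa\bar f\bar h)^m$. Hence $I\le\nu/q$, and in particular $\nu>0$.

- *Frequency of suspensions.* Suspensions are disjoint, so their mean length is at most $1/\nu$. Condition on a trigger at the end of slot $0$. This event is independent of the PU arrivals in slots $1-m,\ldots,-1$, and all those packets are still queued. Thus $\mathbf EN_0\ge1+\lambda(m-1)\ge\lambda m$.

  Let $\tau$ be the first $t>0$ with $N_t=0$. Slots $1,\ldots,\tau$ lie in the suspension. Up to $\tau$, the process $N_t+(f-\lambda)t-(\kappa/\bar\kappa)F_t$ is a martingale with bounded increments. Since $F_0=0$, optional stopping gives $(f-\lambda)\mathbf E\tau\ge\lambda m$. Hence $\nu\le(f-\lambda)/(\lambda m)$.

- *Cost of a suspension.* Use the sequences (10) with $u=h$ in the proof of Lemma 2. Then $0\le V\le2/c$, $|R_t|\le1$, and $\theta_hI-W=\mathbf EZ_t$. Slots outside suspensions contribute zero to this mean. A suspension contains exactly one idle slot. Optional stopping in (6) therefore shows that the expected sum of $Z_t$ over a suspension is at least $-(1+2/c)$. Hence $W-\theta_hI\le(1+2/c)\nu$.

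Combining these estimates with Lemma 1, the rule supports every $\lambda_s$ below

$$f-\lambda-(\theta_h-g)I-(W-\theta_hI)\ \ge\ (f-\lambda)\left[1-\frac{1+2/c}{\lambda m}-\frac{\theta_h-g}{q\lambda m}\right].\tag{15}$$

We now choose the parameters in order, evaluating $c$, $q$ and $\theta_u$ at $\lambda=f$.

1. By (7), choose $\kappa$ so close to one that $\theta_0>\max(g,1-\varepsilon)$. Since $g>f$, there is then an $h_0\in(0,1)$ with $\theta_{h_0}=g$.
2. Choose $m$ so that the first fraction in (15) is below $\varepsilon/2$.
3. Choose $h<h_0$ so close to $h_0$ that the second fraction is below $\varepsilon/2$. Note that $\theta_h>g$.

By continuity, the bracket in (15) exceeds $1-\varepsilon$ for all $\lambda<f$ close enough to $f$. For those $\lambda$, there is also a fixed $\delta>0$ with $\theta_u-g\ge\delta$ for all $u\in[0,h]$.

Since $I_u\ge\mu_u-\lambda$, any rate supported by probabilistic relaying satisfies

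$$\lambda_s\le f-\lambda-(\theta_u-g)(f-\lambda+u\bar f).$$

The right side is positive only if $u<(f-\lambda)/(\delta\bar f)$. For $\lambda$ close enough to $f$, every such $u$ has $\theta_u>1-\varepsilon$. The right side is then at most $(g+\varepsilon)(f-\lambda)$. ∎

### D. Arbitrary Stationary Fading

We next ask what can be guaranteed from $f$, $h$ and $g$ alone.

**Theorem 6.** Consider all channels in the stationary model with means $f,h,g$.

(a) Fix $p_q$ and $p_a>0$, and put

$$\hat a=\bar f\min(\lambda,u),\qquad \hat I=\mu_h-\lambda-\hat a\,(1/p_a-1).$$

Probabilistic relaying is stable on every such channel if $\hat a<r\hat I$ and $\lambda_s<p_qg\hat I$. It is unstable on some such channel if either inequality is strictly reversed.

(b) A single probabilistic policy with $p_a\in\{0,1\}$ is stable on every such channel if

$$\lambda_s<g(f-\lambda)+\bar f\,[gh-\lambda]^+ .\tag{16}$$

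If (16) is strictly reversed, there is such a channel on which no causal policy is stable, even when it is given the sequences $F$ and $H$ in advance.

*Proof.* We first prove sufficiency. In (a), the hypothesis forces $\hat I>0$. This implies $\lambda<\mu_u$, because $\hat I=\mu_u-\lambda$ when $\lambda\ge u$, and $u\le\mu_u$. The admission rule is therefore regular.

Clearly $a\le u\bar f$. A direct delivery occurs whenever $X_p^{t-1}=F_t=1$, so also $a\le\lambda-\lambda f$. Hence $a\le\hat a$.

Let $J$ be the fraction of slots that are idle and have $F_t=H_t=0$. Busy slots with $F_t=1$, with $(F_t,H_t)=(0,1)$, and with $(F_t,H_t)=(0,0)$ have frequencies $\lambda-a$, $a/p_a$ and $1-\mu_h-J$, respectively. Thus, whenever $Q_p$ is stable,

$$I=\mu_h-\lambda-a\,(1/p_a-1)+J .\tag{17}$$

It follows that $I\ge\hat I$, and Lemma 1(iii) applies.

In (b), if $\lambda<gh$, take $p_a=1$. Then $g\hat I-\hat a$ is the right side of (16), so some $p_q$ satisfies (a). If $\lambda\ge gh$, take $p_a=0$ and $p_q=1$. Here (16) forces $\lambda<f$, and $I\ge W=f-\lambda$.

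For the converses, let $G$ be i.i.d. and put

$$F_t=\mathbf 1[\langle U+t\omega\rangle<f],\qquad H_t=\mathbf 1[\langle U'+t\sqrt\omega\rangle<h].$$

Here $\langle\cdot\rangle$ is the fractional part, $U$ and $U'$ are independent and uniform on $[0,1)$, and $\omega>0$ is small and transcendental. The numbers $1,\omega,\sqrt\omega$ are rationally independent, so this channel belongs to the stationary model. Assume the system is stable on it. Below, $o(1)$ refers to $\omega\to0$ and is uniform over policies.

Maximal runs of slots with $F_t=H_t=0$ begin at rate at most $\omega+\sqrt\omega$. No packet leaves $Q_p$ during such a run, so it contains at most $1/\lambda$ idle slots on average. Hence $J=o(1)$.

Call a maximal run with $F_t=0$ a *fade*. Fades occur at rate $\omega$ and have length $O(1/\omega)$. The first $\ell$ slots of a fade contain $h\ell+O(\omega^{-1/2})$ slots with $H_t=1$. By Doob's $L^2$ inequality, they contain $\lambda\ell$ PU arrivals, up to an error whose maximum over $\ell$ has mean $O(\omega^{-1/2})$. Under probabilistic relaying, the same estimate holds with $u\ell$ for the slots having $H_t=1$ and a favorable admission coin. All these errors contribute $o(1)$ per slot.

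Define the *head* of a fade as its initial segment through its last idle slot. The head is empty if the fade has no idle slot. Let $s\in[0,\bar f]$ be the long-run expected fraction of slots in heads.

Every packet that arrives in a head before its last slot must be admitted within that head. Each admission occupies a busy slot with $H_t=1$. All idle slots with $F_t=0$ lie in heads. Together with $J=o(1)$, this gives

$$a\ge\lambda s-o(1),\qquad I-W\le(h-\lambda)s+o(1).$$

Advance knowledge of $F$ and $H$ leaves $G_t$ independent of $Q_p^t$. Lemma 1 therefore yields

$$\lambda_s\le g(f-\lambda)+g(I-W)-\bar g\,a\le g(f-\lambda)+s\,(gh-\lambda)+o(1).$$

Taking $\omega$ small proves the converse in (b).

For (a), the PU is busy throughout the part of each fade after its head. Hence

$$a\ge\lambda s+u(\bar f-s)-o(1)\ge\hat a-o(1).$$

Since $p_a$ is fixed, (17) gives $I\le\hat I+o(1)$. If either inequality in (a) is strictly reversed, this contradicts Lemma 1(ii) for small $\omega$. ∎

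At $\lambda=f$, the condition $\hat a<r\hat I$ is equivalent to

$$\frac1{(1-p_q)f_{sd}}+\frac1{p_a}<1+\frac{f_{ps}}{f_{pd}} .\tag{18}$$

For $u>f$ this follows by substitution, and for $u\le f$ both inequalities are strictly reversed. Thus (18) guarantees a PU throughput gain on every channel in the stationary model. If it is strictly reversed, cooperation lowers the PU's throughput on some such channel.

For $p_a=1$, condition (18) reads $(1-p_q)f_{sd}f_{ps}>f_{pd}$. The whole two-hop path must beat the direct link.

## IV. Average Delay in Light Traffic

In [1], one threshold governs both the PU's throughput and its average delay $D_p$. Memory separates the two.

**Theorem 7.** In the Markov model, probabilistic relaying with $r>0$ has

$$\lim_{\lambda\to0}D_p=1+\bar f\,\frac{u/r+\bar u}{u+\bar u\bar\kappa f}.$$

This limit strictly decreases with $p_a$ if and only if $r>\bar\kappa f$.

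*Proof.* Consider first a PU packet that meets no other PU packet. Its first transmission fails w.p. $\bar f$. Let $w$ be its mean remaining delay after a failed direct transmission. Then

$$w=\frac ur+\bar u\,\big[1+(1-\bar\kappa f)w\big].$$

Its mean delay $1+\bar fw$ is the stated expression.

Whenever $Q_p^t+Q_{sp}^t>0$, a PU packet is delivered in slot $t$ with probability at least $\beta=\min(r,\bar\kappa f)$, given all earlier slots. The total PU backlog is therefore dominated by a queue with Bernoulli arrivals and Bernoulli($\beta$) service.

For $\lambda\le\beta/2$, a packet's steady-state delay thus has a uniformly bounded second moment, and the packet meets another PU packet with probability $O(\lambda)$. By the Cauchy–Schwarz inequality, $D_p=1+\bar fw+O(\sqrt\lambda)$.

Finally, $w$ is a weighted mean of $1/r$ and $1/(\bar\kappa f)$, and the relative weight of $1/r$ strictly increases with $u$. ∎

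Memory therefore lowers the light-traffic delay threshold to $\bar\kappa f$, while it raises the throughput threshold to $\theta_u$ evaluated at $\lambda=f$. For $r$ strictly between them, cooperation shortens the PU's delay at light load, yet destabilizes it at loads that it could carry alone.

## V. Numerical Results

The values in this section are evaluations of the formulas above.

Take the default parameters of [1], $(f,h,g)=(0.3,0.4,0.8)$, with $p_a=1$ and $p_q=0.5$. On memoryless links, cooperation raises the PU's maximum throughput from $0.3$ to $0.341$. By (9), it lowers that throughput below $0.3$ once $\kappa>10/13$. This corresponds to a mean fade length above about $14.4$ slots.

Next take $(f,h,g)=(0.6,0.4,0.8)$, also considered in [1]. For $\kappa\ge55/68$, no causal policy supports a PU rate above $0.6$, although the relay link is the better one. The table gives the maximum SU throughput. Its three middle columns use $\kappa=0.9$.

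| $\lambda_p$ | Memoryless, (2) | $p_a=0$ | $p_a=1$ | Best causal policy | Guaranteed, (16) |
|---|---|---|---|---|---|
| 0.30 | 0.4211 | 0.2691 | 0.3409 | 0.3409 (full admission) | 0.248 |
| 0.50 | 0.1684 | 0.0863 | 0.0915 | 0.0943 ($K=3$) | 0.080 |
| 0.58 | 0.0674 | 0.0171 | 0.0081 | 0.0180 ($K=2$) | 0.016 |
| 0.62 | 0.0168 | unstable | unstable | unstable | none |

At $\lambda_p=0.58$, formula (2) overstates the throughput of full admission about eightfold. The threshold rule more than doubles that throughput. Its gain over the better of the two extreme admission probabilities is only a few percent here. By Theorem 5, a large gain over optimally tuned probabilistic relaying requires a small $f_{sd}$.

## VI. Conclusion

The criterion (1) and the region (2) rely on independence across slots. For a positively correlated on/off Markov direct link with the other links memoryless, they are replaced by (9) and Theorem 4. The optimal rule admits either always or only at short PU backlogs. Its largest possible advantage in SU throughput over probabilistic relaying is the factor $1/f_{sd}$. For independent, jointly stationary and ergodic links, the best guarantees based on success probabilities alone are (18) and (16).

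Our delay result covers only light traffic. The delay at general loads, and the optimal rule for fading with more than two states, are not determined here.
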